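# A criterion for convergence of products of projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $N\ge3$ and a nondecreasing function $g$. Consider products of $N$ orthogonal projections in which, from any time $n$, every projection occurs within $g(n)$ steps. We prove that all such products converge strongly if and only if
$$\sum_n \frac1{n\sqrt{g(n)S_{N-2}(g(n))}}=\infty .$$
Here $S_m(L)$ is the best constant in Sakai's inequality for words of length at most $L$ in $m$ projections. It is bounded for $m\le2$. For $m\ge3$ we bound it between two positive powers of $L$, whose exponents tend to $1$ as $m\to\infty$; its exact order remains open. We also prove an explicit criterion, independent of $N$, for products that use all the projections in prescribed blocks of a fixed length.

## 1. Introduction

This paper determines how rarely a subspace may be visited in the method of successive projections without losing norm convergence. The model for the problem is Temlyakov's criterion [T] for the Weak Greedy Algorithm (WGA). The residuals of the WGA are successive projections onto hyperplanes, and [T] finds how much greediness their order must have. We ask the corresponding question for orders that are fixed in advance.

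We begin with the definitions. Let $M_1,\dots,M_N$ be closed subspaces of a real Hilbert space $H$, and let $P_1,\dots,P_N$ be the orthogonal projections onto them. An *order* is a sequence $\sigma(1),\sigma(2),\dots$ of *letters* from $\{1,\dots,N\}$.

**Method of Successive Projections.** *For $x_0\in H$, the trajectory with order $\sigma$ is*
$$x_n:=P_{\sigma(n)}x_{n-1},\qquad n\ge1 .$$

An order is *convergent* if its trajectories converge in norm for all $H$, $M_1,\dots,M_N$ and $x_0$. If every letter occurs infinitely often, the limit is the projection of $x_0$ onto $\bigcap M_k$.

A block of consecutive terms is *complete* if it contains all $N$ letters. An order is *$g$-recurrent* if the block $\sigma(n),\dots,\sigma(n+g(n)-1)$ is complete for every $n$.

Trajectories always converge weakly [AA]. Von Neumann proved norm convergence for $N=2$, and Halperin [H] proved it for periodic orders. Sakai [S] extended these results as follows.

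**Theorem A.** *If $g$ is bounded, then every $g$-recurrent order is convergent.*

Paszkiewicz [P] constructed a divergent order for five subspaces. Kopecká and Müller [KM] reduced the number to three; see also [KP].

**Theorem B.** *For $N\ge3$ there is an order that is not convergent.*

Sakai asked for larger classes of convergent orders. Sufficient conditions are studied in [MCB], [Th] and [EM]. Borodin and Kopecká [BK] derived Theorem A from their extension of [T] to convex sets. For the WGA itself the answer is complete.

**Theorem C.** *The WGA with weakness sequence $\{t_k\}$ converges for all dictionaries and all elements if and only if*
$$\sum_{s\ge0}\Big(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2\Big)^{1/2}=\infty. \tag{1.1}$$

Sufficiency of (1.1) is from [LT]. A necessary and sufficient condition was found in [T], and Novikov [N] showed that it is equivalent to (1.1).

Our criterion involves an inequality of the kind used by Sakai. Let $S_m(L)$ be the least constant such that
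$$\|x_n-x_0\|^2\le S_m(L)\sum_{j=1}^n\|x_j-x_{j-1}\|^2$$
for all trajectories generated by $m$ subspaces and all $n\le L$. This is a finite extremal problem for Gram matrices. The function $S_m$ is nondecreasing and, by the Cauchy–Schwarz inequality, subadditive. In particular, $1\le S_m(L)\le L$.

**Theorem 1.1.** *Let $N\ge3$, and let $g\ge N$ be nondecreasing and integer valued. All $g$-recurrent orders on $N$ letters are convergent if and only if*
$$\sum_{n=1}^\infty\frac{1}{n\sqrt{g(n)\,S_{N-2}(g(n))}}=\infty. \tag{1.2}$$

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, constants may depend on the number of subspaces. Put
$$c_1=c_2=0,\qquad c_m=\frac{1+c_{m-2}}{3+c_{m-2}-2c_{m-1}} .$$
Thus $c_3=1/3$, $c_4=3/7$ and $c_5=7/13$.

**Theorem 1.2.** *We have $S_1=1$ and $S_2\le3$. For $m\ge3$ there are numbers $\gamma_m>0$, tending to $1$ as $m\to\infty$, such that*
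$$L^{\gamma_m}\lesssim S_m(L)\lesssim L^{c_m},\qquad c_m\le 1-\frac1{m-1}.$$

**Corollary 1.1.** *Let $g(n)=N+\lfloor(\log n)^\beta\rfloor$ with $\beta>0$. For $N=3,4$, all $g$-recurrent orders are convergent if and only if $\beta\le2$. For $N\ge5$ this property holds when $\beta\le 2/(1+c_{N-2})$ and fails when $\beta>2/(1+\gamma_{N-2})$.*

So the critical exponent depends on the number of subspaces. It is $2$ for three or four subspaces and lies in $[3/2,2)$ for five. It always exceeds $1$, and it tends to $1$ as $N\to\infty$. We do not determine its value for $N\ge5$.

The quasi-normal orders of [MCB] and [Th] have disjoint complete blocks of a fixed length, starting at times $r_k$ with $\sum1/r_k=\infty$. The sharp condition in that setting turns out to be the criterion for the WGA.

**Theorem 1.3.** *Let $b\ge N\ge3$, and let the positive integers $r_k$ satisfy $r_{k+1}\ge r_k+b$. All orders on $N$ letters whose blocks $\sigma(r_k),\dots,\sigma(r_k+b-1)$ are complete are convergent if and only if the indicator sequence of $\{r_k\}$ satisfies (1.1).*

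By [N, Remark 2.7], this condition is equivalent to $\sum_k(kr_k)^{-1/2}=\infty$.

Section 2 proves sufficiency in Theorems 1.1 and 1.3, and Section 3 proves necessity. Theorem 1.2 is proved in Section 4.

## 2. Proof of convergence

For a trajectory put $a_j:=\|x_j-x_{j-1}\|$ and $r(x):=\max_k\operatorname{dist}(x,M_k)$. The *energy* of a block is the sum of its $a_j^2$. Since $x_j-x_{j-1}\perp M_{\sigma(j)}$, we have for $m<n$
$$\|x_m\|^2-\|x_n\|^2=\sum_{m<j\le n}a_j^2,\qquad |\langle x_n-x_m,x\rangle|\le r(x)\sum_{m<j\le n}a_j. \tag{2.1}$$

**Lemma 2.1.** *A complete block of length at most $b$ and energy $E$ contains a time $n$ with $r(x_n)^2\le4S_{N-2}(b)E$.*

*Proof.* Take a shortest complete subblock $[n,n']$. Its first and last letters occur in it only once, so its interior uses $N-2$ letters. Hence
$$\|x_j-x_n\|\le\big(S_{N-2}(b)^{1/2}+1\big)E^{1/2},\qquad n\le j\le n'.$$
Each $M_k$ contains one of these points $x_j$. ∎

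The next proof uses the argument of Jones [J] with a dyadic condition of the type introduced in [LT].

**Proposition 2.1.** *Suppose that, for all large $s$, the interval $[2^s,2^{s+2})$ contains $d_s$ disjoint complete blocks of length at most $b_s$. Put $\varepsilon_s^2:=2^{-s}d_s/S_{N-2}(b_s)$. If $\sum\varepsilon_s=\infty$, then the order is convergent.*

*Proof.* Let $A_s^2$ be the energy of $[2^s,2^{s+2})$, and put $B_s:=\sum_{i\le s}2^{(i-s)/2}A_i$. Both sequences belong to $\ell_2$, and
$$\sum_{j<2^{s+2}}a_j\lesssim2^{s/2}B_s .$$
If $d_s>0$, apply Lemma 2.1 to the block of least energy. We obtain $n\in[2^s,2^{s+2})$ with
$$r(x_n)\sum_{j\le n}a_j\lesssim A_sB_s/\varepsilon_s .$$
Since $\sum A_sB_s<\infty$, the left side tends to zero along some sequence of times $n$.

For $m<n$,
$$\|x_m-x_n\|^2=\|x_m\|^2-\|x_n\|^2+2\langle x_n-x_m,x_n\rangle .$$
By (2.1), the last term tends to zero along that sequence, uniformly in $m<n$. The norms $\|x_n\|$ converge, so the trajectory is Cauchy. ∎

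For Theorem 1.3, take $b_s=b$ and use the blocks with $2^s\le r_k<2^{s+1}$.

For Theorem 1.1, take $b_s=g(2^{s+2})$ and $d_s=\lfloor2^s/b_s\rfloor$. Then
$$\varepsilon_s\ge (b_sS_{N-2}(b_s))^{-1/2}-2^{-s/2},$$
and (1.2) gives $\sum\varepsilon_s=\infty$ by condensation. This proves sufficiency in both theorems.

## 3. Construction of a counterexample

As in the Equalizer of [LT], [T] and in the examples of [P], [KM], we move a vector through infinitely many directions at a small total loss. We first construct an approximate trajectory and choose the subspaces afterwards.

A *path* is a finite or infinite sequence $z_0,z_1,\dots$ in a Hilbert space, together with a word $\sigma$. Step $n$ has letter $\sigma(n)$, increment $\Delta z_n:=z_n-z_{n-1}$, and value $z_n$. Two steps are *matched* if their letters coincide.

For a kernel $F(n,m)$ we use the two factorization norms
$$\|F\|_1:=\inf\Big(\sum_n\|u_n\|^2\sum_m\|v_m\|^2\Big)^{1/2},\qquad \|F\|_\infty:=\inf\ \sup_n\|u_n\|\,\sup_m\|v_m\|.$$
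The infima are taken over all representations $F(n,m)=\langle u_n,v_m\rangle$. The first is the nuclear norm.

Let $F^\sigma$ equal $F$ on matched pairs and zero elsewhere. Symbols $[w]$ denote orthonormal vectors indexed by $w$. A representation of $F$ that is valid on matched pairs gives the representation $u_n\otimes[\sigma(n)]$, $v_m\otimes[\sigma(m)]$ of $F^\sigma$.

The *kernel*, *defect* and *energy* of a path are
$$K_z(n,m):=\langle\Delta z_n,z_m\rangle,\qquad \nu(z):=\|K_z^\sigma\|_1,\qquad e(z):=\sum_n\|\Delta z_n\|^2 .$$
When we estimate the full kernel $K_z$, the column $m=0$ is included. Trajectories have defect zero. Conversely, a path with small defect is close to a trajectory.

**Lemma 3.1.** *Let $z$ be a path in $H$ whose adjacent letters are distinct, and let $\nu(z)<\nu$. Then there is a trajectory $x_n$ with the same word, in a larger space, whose $H$-component stays within $2\sqrt\nu$ of $z_n$. Its energy is $\lesssim\nu+e(z)$.*

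*Proof.* Write $K_z^\sigma(n,m)=\langle u_n,v_m\rangle$ with $\sum\|u_n\|^2<\nu$ and $\sum\|v_m\|^2<\nu$. Set
$$\begin{aligned}\tilde z_n&:=z_n\oplus\big(v_n\otimes[\sigma(n)]+(u_{n+1}+v_{n+1})\otimes[\sigma(n+1)]\big),\\ M_k&:=\overline{\operatorname{span}}\{z_m\oplus (v_m\otimes[k]):\sigma(m)=k\},\end{aligned}\tag{3.1}$$
omitting undefined terms at the ends.

The $[\sigma(n)]$-component of $\Delta\tilde z_n$ is $-u_n$. Therefore $\Delta\tilde z_n\perp M_{\sigma(n)}$. Also,
$$d_n:=\operatorname{dist}(\tilde z_n,M_{\sigma(n)})\le\|u_{n+1}+v_{n+1}\| .$$
Start the trajectory at $x_0=\tilde z_0$. With $P=P_{\sigma(n)}$ we have $P\tilde z_{n-1}=P\tilde z_n$, and hence
$$\|x_n-\tilde z_n\|^2=\|P(x_{n-1}-\tilde z_{n-1})\|^2+d_n^2 .$$
Summation bounds both $\|x_n-\tilde z_n\|^2$ and $\sum_n\|(I-P_{\sigma(n)})(x_{n-1}-\tilde z_{n-1})\|^2$ by $4\nu$. The energy estimate now follows from
$$\|\Delta x_n\|\le\|(I-P)(x_{n-1}-\tilde z_{n-1})\|+d_n+\|\Delta\tilde z_n\| .\qquad ∎$$

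A path is *staged* if it is divided into consecutive finite stages, and points of distinct nonadjacent stages, endpoints included, are orthogonal. The next procedure changes the alphabet of such a path.

**Substitution.** Replace each step $i$ of a staged path $Z$ by a word of length $h_i$, called a *cell*. Cells in the same or adjacent stages must have comparable lengths. Choose a nondecreasing *ramp* $\lambda_i(n)$, $0\le n\le h_i$, which goes from $0$ to $1$ and satisfies $\Delta\lambda_i\lesssim1/h_i$. The *interpolated path* is
$$Z_{i-1}+\lambda_i(n)\Delta Z_i .$$

**Compensator.** Let $I$ be a set of cells in one stage, and $J$ a set of cells in the same or an adjacent stage. Consider functions $p_i$, $i\in I$, and $q_j$, $j\in J$, with values in a common Hilbert space, which vanish at both ends of their cells. They form a *compensator with output $\varphi$ and error $\delta$* if each of the four kernels
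$$\begin{gathered}\langle\Delta p_i(n),q_j(m)\rangle-\varphi_i(n),\qquad\langle\Delta p_i(n),p_{i'}(m)\rangle,\\ \langle\Delta q_j(n),p_i(m)\rangle,\qquad\langle\Delta q_j(n),q_{j'}(m)\rangle\end{gathered}\tag{3.2}$$
has a representation on matched pairs in which the squared norms of either factor sum to at most $\delta$ over each cell.

Bounds $\delta_1,\delta_2$ for the two factors give $\delta=\sqrt{\delta_1\delta_2}$ after rescaling. Outputs and errors add under orthogonal sums.

Let $F$ be a kernel supported on $I\times J$, and put $|F|:=\|F\|_\infty(\#I+\#J)$. Write $F(i,j)=\langle u_i,v_j\rangle$ with $\|u_i\|^2,\|v_j\|^2\le2\|F\|_\infty$. The *register* of $F$ is the path
$$y(i,n):=u_i\otimes p_i(n)+v_i\otimes q_i(n),$$
where $p_i=0$ off $I$ and $q_i=0$ off $J$.

**Lemma 3.2.** *Suppose that $K_Z=F_0+\sum_\gamma F_\gamma$ on pairs of steps, and that each $F_\gamma$ has a compensator with output $-\Delta\lambda$ and error $\delta_\gamma$. Let $z$ be the orthogonal sum of the interpolated path and all the registers. Then $z$ is staged, and*
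$$\nu(z)\lesssim\|F_0\|_1+e(Z)+\sum_\gamma\delta_\gamma|F_\gamma| .$$

*Proof.* Each register lives on one stage or two adjacent stages, so $z$ is staged. Kernels add under orthogonal sums. The interpolated path has kernel
$$\Delta\lambda_i(n)K_Z(i,j)-\Delta\lambda_i(n)(1-\lambda_j(m))\langle\Delta Z_i,\Delta Z_j\rangle. \tag{3.3}$$
Tensor the representations of (3.2) with the vectors $u_i,v_j$. This shows that, on matched pairs, the register of $F_\gamma$ has kernel $-\Delta\lambda_i(n)F_\gamma(i,j)$ up to a kernel of nuclear norm $\lesssim\delta_\gamma|F_\gamma|$.

It remains to estimate $\Delta\lambda\,F_0$ and the last term of (3.3). For each pair of equal or adjacent stages, use $\sum_n(\Delta\lambda_i(n))^2\lesssim1/h_i$ and $h_j\asymp h_i$. Summing over these pairs by the Cauchy–Schwarz inequality gives $\lesssim\|F_0\|_1+e(Z)$. ∎

Interpolation does not increase the energy. Its points are convex combinations of the old points. Hence it multiplies the $\|\cdot\|_\infty$-norm of the kernel rows of a stage by $O(1/h)$, where $h$ is the order of the cell lengths there.

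**Lemma 3.3.** *Let the cells of $I\cup J$ have lengths $\asymp h$. Let $a,b$ be distinct letters, let $R\ge2$ and $T\ge1$ be integers, and let $w\ge1$. Assume the following.*

1. *For $i\in I$, a scalar function $\pi_i$ vanishes at the ends of the cell, changes only at the letters $a,b$, and satisfies $|\Delta\pi_i|\lesssim w/h$ and $|\pi_i|\lesssim T/h$.*
2. *In each cell of $J$, the occurrences of $b$, if any, separate the occurrences of $a$ into groups of at least $R^2T$.*

*Then there is a compensator with error $\lesssim wR^{-1/2}$ whose output is $\Delta\pi$ at the letter $a$ and zero elsewhere. Its register $y$ changes only at $a$ and $b$, and*
$$\|K_y\|_\infty\lesssim w\|F\|_\infty/h,\qquad e(y)\lesssim w^2|F|/R. \tag{3.4}$$

*Proof.* Define $\theta_j$ as follows. In each group it rises linearly from $0$ to $1$ on the first $RT$ occurrences of $a$, and falls linearly to $0$ on the last $RT$. It does not change at other steps. Thus $\theta_j=0$ at $b$, and $\theta_j=1$ at all but $O(h/R)$ occurrences of $a$.

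Put $A^2=RT/h$, $p=\pi/A$ and $q=A\theta$. On matched pairs, the first kernel in (3.2) is $\Delta\pi_i(n)(\theta_j(m)-1)$ at $a$ and zero at other letters. Its error is $\lesssim wR^{-1/2}$. Over a cell,
$$\sum|\Delta p|^2\lesssim\frac{w^2}{RT},\qquad\sum|p|^2\lesssim\frac TR,\qquad\sum|\Delta q|^2\lesssim\frac1{R^2T},\qquad\sum|q|^2\lesssim RT .$$
So the other three errors are $\lesssim w/R$, $R^{-3/2}$ and $R^{-1/2}$.

Finally, $|p|,|q|\lesssim A$ and $|\Delta p|,|\Delta q|\lesssim w/(hA)$. These bounds give (3.4). ∎

We now make three substitutions. The stages are numbered $s\ge s_0$, where $s_0$ is large. No constant depends on $s_0$.

**Step 1. Binary digits.** Let $\{e_s\}$ be orthonormal, and put $J_s=\lceil2\log_2s\rceil$. In stage $s$, the path $Z^0$ runs along the quarter circle from $e_s$ to $e_{s+1}$ in $2^{J_s}$ equal steps. Number these steps from zero. Let $b_1(i),\dots,b_{J_s}(i)$ be the binary digits of step $i$, the most significant first, and let $b_0(i)$ be the parity of $s$.

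Let $F_0$ be the diagonal of $K_{Z^0}$. Then $\|F_0\|_1+e(Z^0)\lesssim1/s_0$. Split the remaining entries in the rows of stage $s$ into the following kernels.

- For $l=0$, take one kernel for each adjacent stage, consisting of the columns in that stage. Put $b=b_0(i)$.
- For $l\ge1$ and $b\in\{0,1\}$, take the pairs $(i,j)$ in stage $s$ whose digits first differ at place $l$, with $b_l(i)=b$.

Each of these kernels satisfies $\|F\|_\infty\lesssim2^{-l-J_s}$, and so $|F|\lesssim2^{-l}$. For $l=0$ this is immediate. For $l\ge1$ the kernel is block diagonal. A block has the form $\|\Delta Z^0_i\|\sin(\theta_j-\theta_i')$ with angles $\theta_j,\theta_i'=O(2^{-l})$, and the formula for the sine of a difference gives the bound.

Replace step $i$ by $2^s$ copies of the following word: the letter $*$ repeated $2^{J_s}$ times, and then, for $l=0,\dots,J_s$, the letter $(l,b_l(i))$ repeated $\lceil2^{J_s-l/2}\rceil$ times. The ramp has equal increments at $*$ and no other increments.

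For the kernel with parameters $(l,b)$, take $I$ and $J$ to be its rows and columns. Let $\Delta\pi=-\Delta\lambda$ at $*$, and return $\pi$ to zero in each copy by equal increments at $(l,b)$. The letter $(l,b)$ does not occur in the cells of $J$. So Lemma 3.3 applies with $T=2^{J_s}$, $w=2^{l/2}$ and $R=2^{\lfloor s/3\rfloor}$.

We obtain a path $Z^1$ with $\nu(Z^1)+e(Z^1)\lesssim1/s_0$. Its stage $s$ has length $n_s^1\asymp s^42^s$.

Rename $*$ as $1$ and $(l,b)$ as $2l+b+2$. Stage $s$ then uses the letters $k\le Q_s$, where $Q_s\lesssim\log s$. By (3.4),
$$\big\|K_{Z^1}\text{ on the rows of stage }s\text{ with letter }k\big\|_\infty\lesssim2^{-k/4}/n_s^1. \tag{3.5}$$

**Step 2. Three letters.** In stage $s$ put
$$\rho=\lfloor\sqrt s\rfloor,\qquad T_k=2^{k\rho},\qquad T_k'=2^{\lfloor s/2\rfloor-k\rho},\qquad R=2^{\lfloor\rho/3\rfloor}.$$
Replace a step with letter $k$ by a cell of length $2^s$ made of copies of
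$$(1^{T_k}2^{T_k})^{T'_k/(2T_k)}\,3^{T'_k}.$$
Exponents on words denote repetition. The ramp has equal increments at the letter $1$ and no other increments.

Take $F_0=K_{Z^1}^\sigma$. For the rows of stage $s$ with letter $k$, and for each stage $s'$ with $|s'-s|\le1$, two kernels remain.

The first consists of the columns with letters greater than $k$. Apply Lemma 3.3 with $a=1$, $b=2$, $T=T_k$ and $w=1$. Here $\Delta\pi=-\Delta\lambda$ at $1$, and $\pi$ returns linearly to zero on each run of $2$'s.

The second consists of the columns with letters smaller than $k$. Treat it in the same way, with $b=3$ and $T=T'_k$.

Condition 2 of the lemma holds in both cases. Indeed, changing $k$ by one changes $T_k$ and $T_k'$ by the factor $2^\rho$, in opposite directions. Changing $s$ by one changes them by at most a fixed power of $s$.

By (3.5), these kernels have $|F|\lesssim2^{-k/4}$. We obtain a path $Z^2$ on three letters, with stage lengths $n_s^2\asymp s^44^s$, such that
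$$\nu(Z^2)+e(Z^2)\lesssim1/s_0,\qquad\big\|K_{Z^2}\text{ on the rows of stage }s\big\|_\infty\lesssim1/n_s^2. \tag{3.6}$$

**Step 3. Short complete blocks.** Choose integers $\ell=\ell_s$ with $N<\ell_s\le s^4$, and write $S=S_{N-2}(\ell)$.

Suppose first that $S\ge8N^2$. We claim that there is a trajectory $\xi_0,\dots,\xi_L$, $L\le\ell$, on $N-2$ letters, such that
$$\|\xi_L-\xi_0\|=1,\qquad e(\xi)\lesssim1/S, \tag{3.7}$$
whose word $k_1\dots k_L$ has distinct adjacent letters and $k_1\ne k_L$, and whose two endpoints lie in $M_{k_L}$.

Take a trajectory without immediate repetitions, of length at most $\ell$, energy $1$ and displacement at least $\sqrt{S/2}$. After its first step, pass to the last occurrence of the same letter. Make one more step and repeat. This divides the trajectory into at most $N$ single steps and at most $N$ pieces, each of which begins and ends in one subspace. One piece has displacement at least $\sqrt{S/8}/N$. Rescaling it proves the claim. By the definition of $S$, this $\xi$ has diameter $O(1)$.

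If $S<8N^2$, take $L=0$.

For $c\in\{1,2,3\}$, let $a<b$ be the other two elements of this set. Name the letters of $\xi$ by $\{1,\dots,N\}\setminus\{a,b\}$, in such a way that $k_L=c$ if $L>0$. Define the *period*
$$\Pi_c=(ca)^\ell\;k_1\dots k_L\;b\,(cb)^\ell\;k_L\dots k_1\;V,$$
where $V$ lists the letters not yet used. The period is complete and has length at most $7\ell$.

Replace a step of $Z^2$ with letter $c$ by a cell of length $h\asymp2^s$. The cell consists of copies of $\Pi_c$ followed by one letter that differs from both its neighbors. The resulting word has no immediate repetitions. The ramp has equal increments at the letters $c$ of the portions $(ca)^\ell$ and $(cb)^\ell$, and no other increments.

Again take $F_0=K_{Z^2}^\sigma$. We need a compensator for the rows with letter $c$ in stage $s$ and the columns with letter $c'\ne c$ in stage $s'$, where $|s-s'|\le1$. Let $c''$ be the third letter. By (3.6), this kernel has $|F|\lesssim1$.

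In a row cell, let $\lambda^*$ be the ramp with equal increments at the letters $c$ of the portions $(cc'')^\ell$ only. Apply Lemma 3.3 to $\pi=\lambda^*-\lambda$, with $a=c$, an unused symbol as $b$, $T=\ell_s$, $w=1$ and $R=2^{\lfloor s/3\rfloor}$. This gives the output $\Delta\lambda^*-\Delta\lambda$ with error $O(2^{-s/6})$. It remains to produce the output $-\Delta\lambda^*$.

From now on $\ell$ and $S$ refer to stage $s'$. We construct a periodic path $\zeta$ on $\Pi_{c'}$ and a unit vector $d$ with the following properties.

- (i) At the letter $c$, we have $\Delta\zeta=0$ and $\langle d,\zeta\rangle=1$.
- (ii) At the letter $c''$, we have $\langle d,\zeta\rangle=0$. If $L=0$, one exceptional value $1$ per period is allowed.
- (iii) On matched pairs, $K_\zeta$ has a representation in which the squared norms of either factor sum to $O(1/S)$ per period.
- (iv) $\|\zeta\|\lesssim\ell$.

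If $L=0$, take $d=1$. In each period let $\zeta=0$ from the first $c''$ up to, but not including, the last $c''$, and let $\zeta=1$ elsewhere. This function changes twice per period, both times at $c''$, and it is nonzero at only one $c''$ per period. Since $S\asymp1$, all four properties hold.

If $L>0$, extend $\xi$ over the period. It runs forward on $k_1\dots k_L$, runs backward on $k_L\dots k_1$, and rests at the other steps. Let $\xi^*$ be its value at the letter $c$ and $\xi_*$ its value at the letter $c''$. These are its two endpoints. Put
$$\psi_n=\langle\xi_n-\xi_*,\xi_*\rangle,\qquad\zeta_n=(\xi_n-\xi_*,\ \ell+\psi_n/\ell),\qquad d=(\xi^*-\xi_*,0).$$
Since $2\psi_n=\|\xi_n\|^2-\|\xi_*\|^2-\|\xi_n-\xi_*\|^2=O(1)$, properties (i), (ii) and (iv) hold. Moreover,
$$\langle\Delta\zeta_n,\zeta_m\rangle=\langle\Delta\xi_n,\xi_m\rangle+\Delta\psi_n\,\psi_m/\ell^2 .$$
The last term contributes $O(1/\ell)\le O(1/S)$ to (iii).

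The first term vanishes unless step $n$ has a letter $k$ of $\xi$. On matched pairs it then equals $\langle\Delta\xi_n,(I-P_k)\xi_m\rangle$. The second factor vanishes on forward steps. It also vanishes on resting steps, because both endpoints lie in $M_{c'}$. On a backward step its norm is the length of that step. So (3.7) gives (iii).

In a row cell, let $\pi$ make the increment $-\Delta\lambda^*$ at each $c$ of $(cc'')^\ell$ and return to zero at the next $c''$. Put
$$A^2=\sqrt{\ell S}/h,\qquad p=\pi d/A,\qquad q=A\zeta,$$
and reset $q$ to zero at the two ends of each cell.

Ignore the end steps for a moment. With output $-\Delta\lambda^*$, the four kernels (3.2) behave as follows.

- The first vanishes on matched pairs by (i) and (ii). The exception allowed for $L=0$ gives the error $O(\ell^{-1/2})$.
- The second has error $\lesssim1/(hA^2)=(\ell S)^{-1/2}$.
- The third vanishes on matched pairs, because $p$ is nonzero only at $c$.
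- The fourth has error $\lesssim A^2h/(\ell S)=(\ell S)^{-1/2}$, by (iii).

Resetting the ends affects at most two rows and one column per cell. Since $\|p\|,\|q\|\lesssim A\ell$ and $A^2\le\ell/h$, it adds the error $O(\ell^3h^{-1/2})$.

Lemma 3.2 now gives a path $z$ on $N$ letters, with stage lengths $n_s\asymp s^48^s$, such that
$$\nu(z)\lesssim\frac1{s_0}+\sum_{s\ge s_0}\big(\ell_sS_{N-2}(\ell_s)\big)^{-1/2}. \tag{3.8}$$
This path passes through $e_{s_0},e_{s_0+1},\dots$.

**Remark 3.1.** For $N=3$ we always have $L=0$. The last compensator then satisfies $|p|,|q|\lesssim A$ and
$$\sum(|\Delta p|^2+|\Delta q|^2)\lesssim\frac1{hA^2}=\ell^{-1/2}$$
over a cell. Together with (3.4) and (3.6), this shows that the rows of $K_z$ in stage $s$ have a representation with $\sum_n\|u_n\|^2\lesssim1/n_s$ and $\sup_m\|v_m\|\lesssim1$.

*Necessity in Theorem 1.1.* Suppose that the series (1.2) converges. Then $g(n)\to\infty$. Take
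$$\ell_s=\min\{s^4,\lfloor g(2^{s-1})/15\rfloor\}.$$
By condensation and the subadditivity of $S_{N-2}$, the right side of (3.8) tends to zero as $s_0\to\infty$.

Put $2^{s_0}$ additional steps in front of $z$. On them the path rests at $e_{s_0}$, and the letters run cyclically through $1,\dots,N$, with no repetition at the junction. We have $|\langle\Delta z_n,e_{s_0}\rangle|\lesssim1/n_{s_0}$ in stage $s_0$, and this inner product is zero later. So the defect increases by $O((2^{s_0}/n_{s_0})^{1/2})$.

The resulting order is $g$-recurrent. Indeed, a time $n$ in stage $s$ satisfies $n\ge2^s$, so $g(n)\ge15\ell_{s+1}$, and the next $g(n)$ steps contain a whole period. A block of length $g(n)$ that starts in the added segment contains either $N$ cyclic letters or the first period.

Choose $s_0$ so that the defect is less than $1/16$. By Lemma 3.1, there is a trajectory with this order whose $H$-component comes within $1/2$ of every $e_s$, $s\ge s_0$. It does not converge. ∎

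*Necessity in Theorem 1.3.* Here constants may depend on $b$. Let $B(x)=\#\{k:r_k\le x\}$. If (1.1) fails, then convolution with a geometric sequence gives
$$\sum_j\big(2^{-j}B(2^j)\big)^{1/2}<\infty. \tag{3.9}$$

Construct $z$ on three letters with $\ell_s=s^4$. At each prescribed block of times, let the path pause while the letters run cyclically through $1,\dots,N$. There are $N\ge3$ choices for the first letter, so repetitions at both ends of the block can be avoided.

Since $B(x)=o(x)$, stage $s+1$ ends before time $Cn_s$ if $s_0$ is large. The inserted steps have zero increments. By Remark 3.1, the new columns add at most
$$C\sum_{s\ge s_0}\big(B(Cn_s)/n_s\big)^{1/2}$$
to the defect. By (3.9), this tends to zero as $s_0\to\infty$. Lemma 3.1 again gives a divergent trajectory. ∎

## 4. Growth of the constants $S_m$

*Upper bounds in Theorem 1.2.* Clearly $S_1=1$. For two subspaces we may assume that the letters alternate. If $1\le i<j$ have the same parity, then self-adjointness gives $\langle x_i,x_j\rangle=\|x_{(i+j)/2}\|^2$. Hence $\|x_i-x_j\|^2\le\|x_i\|^2-\|x_j\|^2$. Adding the first and last steps gives $S_2\le3$.

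Let $m\ge3$ and $\mu=(1+c_{m-2})/2$. By induction, $c_{m-1}\le c_m\le\mu<1$. Also
$$\frac1{1-c_m}=1+\frac{\mu}{1-c_{m-1}},$$
so $c_m\le1-1/(m-1)$. For $p=\lceil L^{1-c_m/\mu}\rceil$ we have
$$p(L/p)^{c_{m-1}}\asymp(L/p)^\mu\asymp L^{c_m}.$$

Take a trajectory on $m$ letters, of length at most $L$ and energy $1$. Cut it from the left into shortest complete blocks and an incomplete remainder. A stretch that meets $O(p)$ of these parts splits into $O(p)$ words on at most $m-1$ letters. By induction and concavity, its squared displacement is $\lesssim p(L/p)^{c_{m-1}}$. This settles the case of at most $2p$ blocks.

Otherwise, one of the first $p$ complete blocks has length at most $3L/p$ and energy at most $3/p$. By Lemma 2.1 it contains a point $x$ with $r(x)^2\lesssim(L/p)^{c_{m-2}}/p$. Choose $x'$ in the same way from the last $p$ complete blocks. By (2.1),
$$\|x-x'\|^2\le(r(x)+r(x'))\sqrt L\lesssim(L/p)^\mu .$$
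The two end stretches were estimated above. ∎

For the lower bounds we compose finite paths. An *$(m,L,D)$-flip* is a path $z_n=(\lambda_n,r_n)\in\mathbb R\oplus H$ of length $L$, on at most $m$ letters, which goes from $(-1,0)$ to $(1,0)$ and satisfies
$$\|K_z^\sigma\|_\infty\le D/L^2,\qquad\|\Delta z_n\|^2\le D/L^2,\qquad|\Delta\lambda_n|\le D^{1/4}/L .$$
Its defect and energy are at most $D/L$. A uniformly divided segment is a $(1,L,16L)$-flip. A uniformly divided semicircle with distinct letters is an $(L,L,100)$-flip.

**Lemma 4.1.** *Suppose that there are an $(m_1,L_1,D_1)$-flip and an $(m_2,L_2,D_2)$-flip. Assume that $L_2$ exceeds an absolute constant, $D_2\le L_2/6$ and $L_2^4\le D_1$. Then there is an $(m,L,D)$-flip with*
$$m\le2m_1+C\log(2m_2),\qquad L_1L_2\le L\le L_1L_2\log^CL_2,\qquad D=D_1D_2\log^CL_2,$$
*where $C$ is absolute.*

*Proof.* Constants in this proof are absolute. Put $\alpha=\sqrt{D_2}/L_2$. We may assume that $m_2\le L_2$.

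*(a) Preparation of the second flip.* Along this flip, $|\Delta\|z_n\|^2|\le3\alpha^2$, so $1/2\le\|z_n\|^2\le3/2$. Replacing $z_n$ by $z_n/\|z_n\|$ therefore preserves its three bounds up to constants.

Add resting steps with a new letter until the length is $6^R$, where $L_2\le6^R<6L_2$. Extend the word periodically and the path antiperiodically, so that $z_{i+6^R}=-z_i$.

Define the *color* $c_i$ as the triple consisting of the letter of step $i$, the residue of $i$ modulo $6$, and the $i$th symbol of a de Bruijn cycle. This is a cyclic word of length $6^R$ on six symbols whose subwords of length $R$ are all distinct [AB]. Adjacent colors differ, and a color determines the parity of $i$. Within a period, all color subwords of length $R$, read in either direction, are distinct.

Apply (3.1), with colors as letters and with antiperiodic vectors $u_i,v_i$ of norm $O(\alpha)$. We get an antiperiodic path $X$ and subspaces $M_c$ such that
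$$\Delta X_i\perp M_{c_i},\qquad\|X_i^\pm\|\lesssim\alpha,\qquad\big|\|X_i\|^2-\|X_j\|^2\big|\lesssim\alpha^2. \tag{4.1}$$
Here $X_i^-=(I-P_{c_i})X_{i-1}$ and $X_i^+=(I-P_{c_i})X_i$.

*(b) Dilation.* We show that every antiperiodic path satisfying (4.1) has an antiperiodic extension $Z_i=X_i\oplus G_i$ with $\|G_i\|\lesssim\alpha\sqrt R$ and
$$\langle Z_i-Z_{i-1},Z_j+Z_{j-1}\rangle=0\quad\text{whenever }c_i=c_j. \tag{4.2}$$
The construction is modeled on the Sz.-Nagy dilation. Put
$$G_i=\sum_{t=1}^R\Big(X^-_{i-t+1}\otimes[c_ic_{i-1}\dots c_{i-t+1}]+X^+_{i+t}\otimes[c_{i+1}\dots c_{i+t}]\Big)\ \oplus\ \rho_if_i .$$
The vectors $f_i$ are antiperiodic and orthonormal within a period. The periodic numbers $\rho_i=O(\alpha\sqrt R)$ are chosen to make $\|Z_i\|$ constant.

For a color $c$, define a self-adjoint involution $U$ on the sum of the following subspaces. It fixes $M_c$, and it exchanges $M_c^\perp$ with $M_c^\perp\otimes[c]$. It also exchanges the components $[w]$ and $[cw]$, for each word $w$ of length $1,\dots,R-1$ that does not begin with $c$.

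If $c_i=c$, then
$$Z_{i-1}=A_i+B_i,\qquad Z_i=UA_i+B'_i .$$
Here $B_i$ consists of the backward term of length $R$ in $G_{i-1}$ and of $\rho_{i-1}f_{i-1}$. Likewise, $B'_i$ consists of the forward term of length $R$ in $G_i$ and of $\rho_if_i$.

The vectors $B_i,B_i'$ are orthogonal to the domain of $U$. They are also orthogonal to $B_j,B'_j$ for every other step $j$ of color $c$ in the period. Since $(U+I)(U-I)=0$, this proves (4.2) for distinct steps of a period. For $i=j$, (4.2) holds because the norm is constant.

*(c) Auxiliary components.* Let $Z^{(0)}$ be the dilation of $X$. Encode the colors by distinct binary strings of length $k\lesssim\log(2m_2)$. Put
$$\kappa(c)=\sum_{l=1}^k[\text{parity of }c,\ \text{first }l\text{ bits of }c].$$
Define $\kappa^*(c)$ by changing the last bit in each term. For colors of the same parity,
$$\langle\kappa^*(c),\kappa(c')\rangle=\mathbf 1_{c\ne c'}. \tag{4.3}$$

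Inductively, let $Z^{(t+1)}$ be the dilation of
$$X_i^{(t+1)}=L_2^{-1}Z_i^{(t)}\otimes(\kappa(c_i)+\kappa(c_{i+1})).$$
For this dilation, take all $M_c=\{0\}$ and replace $\alpha$ by $\sup_i\|X_i^{(t+1)}\|$. Each pass multiplies the norm by $O(\sqrt{kR}/L_2)$. So $Z=\bigoplus_{t\ge0}Z^{(t)}$ is well defined, has norm $\asymp1$, and satisfies (4.2).

Write $Y_i=(Z_i-Z_{i-1})/2$ and $C_i=(Z_i+Z_{i-1})/2$. The components of $Z$ other than the normalized flip have total norm $\lesssim\alpha\sqrt{kR}$. Since $\alpha^2\le1/L_2$, it follows that
$$\|Y_i\|^2\lesssim kR\alpha^2,\qquad\sum_t|\langle Y_i^{(t)},Z_0^{(t)}\rangle|\lesssim kR\,D_2^{1/4}/L_2. \tag{4.4}$$

*(d) Composition.* Let $(\lambda_n,r_n)$ be the first flip. Use two disjoint copies of its alphabet, one for odd $i$ and one for even $i$. Replace step $i$ of $Z$, for $1\le i\le6^R$, by the path
$$(C_i+\lambda_nY_i)\oplus(Y_i\otimes r_n\otimes[c_i]),\qquad 0\le n\le L_1. \tag{4.5}$$
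At step $n$, add to each component $X^{(t+1)}$ the *correction*
$$-L_2\,\Delta\lambda_n\,Y_i^{(t)}\otimes\kappa^*(c_i).$$
Remove the correction immediately afterwards in $k$ extra steps, one for each term of $\kappa^*(c_i)$. The $l$th extra step has the new letter
$$(\text{parity of }i,\ l,\ l\text{th bit of }c_i).$$
The new path goes from $Z_0$ to $-Z_0$. It has length $L=6^RL_1(k+1)$ and uses at most $2m_1+4k$ letters.

We first pair its increments with the uncorrected values (4.5), on matched pairs of steps.

At an extra letter the result is zero. Indeed, the increment involves a prefix of length $l$ whose last bit is opposite to the $l$th bit of every color using that letter.

At a letter of the first flip, the cells $i,j$ have the same parity. By (4.3), the correction contributes
$$-\Delta\lambda_n\langle Y_i,C_j+\lambda_mY_j\rangle\mathbf 1_{c_i\ne c_j}.$$
For $c_i\ne c_j$ this cancels the contribution of the increment of (4.5). For $c_i=c_j$, (4.2) gives $Y_i\perp C_j$, and what remains is $\langle Y_i,Y_j\rangle$ times the kernel of the first flip.

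It remains to pair the increments with the corrections. Since $L_2\le D_1^{1/4}$, all corrections and all increments have squared norms
$$\lesssim kD_1L_1^{-2}\max_i\|Y_i\|^2 .$$
By (4.4), the squared increments and the $\|\cdot\|_\infty$-norm of the matched kernel are therefore $\lesssim k^2R\,D_1D_2/(L_1L_2)^2$.

The second estimate in (4.4) bounds the inner product of any increment with $Z_0$ by $O(kR\,(D_1D_2)^{1/4}/(L_1L_2))$. For the corrections, the factor $L_2$ cancels against the factor $L_2^{-1}$ in $X_0^{(t+1)}$.

Divide the path by $\|Z_0\|$ and take $-Z_0$ as the first coordinate direction. Since $k,R\lesssim\log L_2$, this is the required flip. ∎

**Lemma 4.2.** *For all sufficiently large $j$ and all $x\ge j^4$, there is an $(m,L,D)$-flip with*
$$m\le2^{2^j},\qquad L\le2^x,\qquad L/D\ge2^{(1-1/j)x}.$$

*Proof.* If $x\le2^j$, take the semicircle with $L=\lfloor2^x\rfloor$.

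Otherwise put $h=j^3$ and $x'=x/(h+5)$. For large $j$ we have $x'\ge(j+1)^4$. We reduce the assertion for $(j,x)$ to the assertion for $(j+1,x')$. Repeating this reduction reaches the first case after finitely many passes.

Let $(m_2,L_2,D_2)$ be the parameters of a flip for $(j+1,x')$. Start with the segment of $L_2^4$ steps as the first flip. Apply Lemma 4.1 $h$ times, always with the same second flip. For large $j$, the result has
$$m\le C2^{h+j}\le2^{2^j},\qquad \log_2L\le(h+4)x'+Ch\log x'\le x,$$
and
$$\log_2(L/D)\ge h\Big(1-\frac1{j+1}\Big)x'-Ch\log x'-4\ge\Big(1-\frac1j\Big)x .$$
We used $Ch\log x'+4\le x'$ and $h\ge6j(j+1)$. ∎

*Lower bounds in Theorem 1.2.* In an $(m,L,D)$-flip, insert a resting step with one new letter after each step. If $D/L$ is small, Lemma 3.1 gives a trajectory with displacement at least $1$ and energy $\lesssim D/L$. Thus $S_{m+1}(2L)\gtrsim L/D$. By Lemma 4.2, for large $j$,
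$$S_m(L)\gtrsim L^{1-1/j}\qquad\text{whenever } m>2^{2^j}.$$

It remains to obtain a positive exponent for $m=3$. Fix $j$ in Lemma 4.2, and put $Q=2^{2^j}$. For every large integer $X$ there is a flip on $Q$ letters, of length at most $X$, with defect and energy at most $X^{-1/2}$. Its points are bounded by an absolute constant. Regard it as a single stage.

Apply Step 2 of Section 3 with $\rho=3\lceil4\log_2X\rceil$, and with both $2^{\lfloor s/2\rfloor}$ and $2^s$ replaced by $2^{3Q\rho}$. Each kernel has $|F|\lesssim X$, while $R\ge X^4$. The result is a bounded path on three letters, of length $X_1$ with $X\le X_1\le X^C$, whose defect and energy are $\lesssim X^{-1/2}$.

Now apply Step 3 with $N=3$, $\ell=R=X_1^4$ and $h\asymp\ell^8$. Here $|F|\lesssim X_1$. By Lemma 3.2, (3.4) and the cell estimate in Remark 3.1, the defect and energy remain $\lesssim X^{-1/2}$. The length is at most a fixed power $X^{C'}$, the endpoints are unchanged, and adjacent letters are distinct.

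Lemma 3.1 gives $S_3(X^{C'})\gtrsim X^{1/2}$. Since $S_m\ge S_3$ for $m\ge3$, Theorem 1.2 follows. ∎
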